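\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic,float}
\usepackage{enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{\bf A Dual Newton Method with Gaussian Smoothing: Solving Exclusive Lasso Models in $\widetilde O(\sqrt m)$ Steps for Any Number of Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dual Newton methods solve large exclusive lasso models in few steps, but their convergence theory gives no data-independent bound on the number of steps. In this paper, we construct a dual Newton method that solves every exclusive lasso regression problem with $m$ observations and $n$ features to relative accuracy $\epsilon$ in $O(\sqrt m\log^{5/2}(2mn/\epsilon))$ steps. The bound holds for all data, all regularization parameters and all partitions into groups, and each step makes one pass over the groups. This carries the square-root-of-rank bound of Lee and Sidford for linear programming over to problems with nonseparable blocks. The method follows a path of Gaussian distributions in the dual space and updates the mean and the covariance together. Its analysis rests on the fact that the generalized Jacobian of the exclusive lasso proximal mapping is a signed graph Laplacian plus a diagonal matrix. A bound of the same order holds for all sums of convex functions of a bounded number of linear forms. With no structure at all, the method takes $\widetilde O(m^{3/4})$ steps.
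\end{abstract}

\medskip\noindent
{\bf Keywords:} Exclusive lasso, dual Newton method, path following, Gaussian smoothing, iteration complexity\\[5pt]
{\bf AMS subject classification:} 90C06, 90C25, 90C51, 90C60

\section{Introduction}

Let $A=[a_1,\dots,a_n]\in\R^{m\times n}$ be a feature matrix and $b\in\R^m$ a response vector. This paper concerns the model
\begin{equation}\label{eq:model}
\min_{x\in\R^n}\ \Big\{P(x):=\frac12\|Ax-b\|^2+\lambda\sum_{j=1}^l\|w_{g_j}\circ x_{g_j}\|_1^2\Big\},
\end{equation}
where $\lambda>0$, $w\in\R^n_{++}$, ``$\circ$'' is the entrywise product, and $g_1,\dots,g_l$ partition the features into groups of size at most $p$. The second term is the exclusive lasso regularizer \cite{kowalski,zhou}. It makes the features within a group compete, and it typically keeps at least one feature from every group.

Lin, Yuan, Sun and Toh \cite{lyst} solve \eqref{eq:model} by combining adaptive sieving with a proximal point algorithm (PPDNA) whose subproblems are treated by a semismooth Newton method in the $m$-dimensional dual space. In their experiments it is much faster than iterative least squares \cite{kong} and first-order methods, and it takes on the order of a hundred Newton steps over a wide range of $n$. The theory is weaker than this experience. Sieving is shown to terminate finitely \cite{lyst,ylst}, the proximal point rate depends on an error bound constant, and the Newton rate is local. Moreover, sieving cannot reduce the problem below $l$ features when every group is represented. It is therefore natural to ask how many dual Newton steps, each using one pass over the data, suffice for \emph{every} instance, and whether that number must grow polynomially with $l$.

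The general tools give the following answers. A standard interior point method takes $O(\sqrt n\log(n/\epsilon))$ steps \cite{nn}, and a cutting plane method on the dual takes $\widetilde O(m)$ passes \cite{vaidya}. For linear programs with $m$ equations and interval constraints, Lee and Sidford \cite{ls} obtained $\widetilde O(\sqrt m)$ steps by reweighting one-dimensional barriers; see also \cite{brand}. Expressing a group through scalar constraints costs an additional equation, so the relevant rank for \eqref{eq:model} is $m+l$. The interior point methods of \cite{lsz,lptwy} for multidimensional blocks take $\widetilde O(\sqrt n)$ steps even when the blocks have constant size. Parametric search solves block-structured linear programs in a number of parallel steps that is polylogarithmic in $l$ but exponential in $m$ \cite{cehrw}. Block Lewis weights \cite{mp} and accelerated Gaussian smoothing \cite{bjlls,jst} remove the dependence on the number of blocks at the price of a power of $1/\epsilon$. Finally, the universal and entropic barriers \cite{nn,be} and simulated annealing \cite{kv} need $\widetilde O(\sqrt m)$ stages, but each stage involves a volume computation or a long sequential random walk.

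We obtain $\widetilde O(\sqrt m)$ steps without assigning barriers or weights to the groups. The dual iterate is replaced by a Gaussian distribution, and Newton's method is applied to its expected objective value minus its entropy. This functional is the objective of Gaussian variational inference. Its stationarity conditions and its convexity are known \cite{oa,cb}, and related updates have been proposed for optimization \cite{khan}. The schedule for the path parameter is the usual one \cite{nn,kv}, and the stability of the Hessian of a Gaussian convolution under shifts of the mean was used in \cite{jst}. The new ingredient is Proposition~\ref{prop:curv}, which shows that a change of covariance cannot cheaply cancel a change of mean. Our contributions are the following.
\begin{itemize}[noitemsep,topsep=2pt]
\item[1] We solve \eqref{eq:model} to relative accuracy $\epsilon$ in $O(\sqrt m\log^{5/2}(2mn/\epsilon))$ Newton steps, with an absolute implied constant (Theorem~\ref{thm:main}). The work per step is nearly linear in $l$ and polynomial in $m$, $p$ and $\log(1/\epsilon)$. For $l\ge m^2$ and high accuracy, the best earlier bound known to us is $\widetilde O(m)$ passes.
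\item[2] We prove a bound of the same order for every convex function whose Hessian is carried by polynomially many subspaces of bounded dimension (Theorem~\ref{thm:general}). The Jacobian formula of \cite{lyst} places the exclusive lasso in this class for all group sizes.
\item[3] We deduce $\widetilde O(\sqrt m)$ bounds for general models with small blocks and for submodular minimization, and an $\widetilde O(m^{3/4})$ bound for arbitrary convex functions.
\end{itemize}

Section~\ref{sec:path} presents the path-following strategy and its analysis. Section~\ref{sec:impl} explains how the Newton systems are formed. Section~\ref{sec:excl} treats the exclusive lasso, and Section~\ref{sec:other} treats other models.

\medskip\noindent
{\bf Notations and preliminaries:} We write $\|\cdot\|$ for the Euclidean and the spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|v\|_{\cM}^2=\ip{v}{\cM v}$. Pairs $v=(h,U)$, with $h\in\R^m$ and $U$ a symmetric $m\times m$ matrix, have the norm $\|v\|^2=\|h\|^2+\|U\|_F^2$. The vector $Z$ is standard Gaussian in $\R^m$, and $\gamma$ is its density. The letter $C$ denotes absolute constants, and $\widetilde O$ hides logarithmic factors. We count operations on real numbers, including square roots, exponentials and Gaussian samples.

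The distributional Hessian $\nabla^2f$ of a convex function $f:\R^m\to\R$ is a measure with positive semidefinite matrix values. All our functions grow at most quadratically, so we may integrate by parts against a polynomial times a Gaussian density. Identities for Gaussian expectations therefore extend from smooth $f$ to all such $f$ by mollification.

\section{A Gaussian path-following strategy}\label{sec:path}

In this section we minimize a general convex function $F:\R^m\to\R$ to accuracy $\epsilon\in(0,1]$. We assume the normalization
\begin{equation}\label{eq:norm}
|F(\theta)|\le(1+\|\theta\|)^2\ \ \text{for all }\theta,\qquad F\text{ has a minimizer }\theta^*\text{ with }\|\theta^*\|\le1 .
\end{equation}
Since $\epsilon$ will enter the number of steps only through a logarithm, so do the scale factors used to achieve \eqref{eq:norm}.

\begin{definition}
A convex function $F$ is of type $(N,d)$ if $\nabla^2F=\sum_{k=1}^N\mu_k$, where each $\mu_k$ is a measure whose values are positive semidefinite matrices with range in a fixed subspace $V_k$ of dimension at most $d$.
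\end{definition}

The type is preserved by affine changes of variables. A sum of $N$ convex functions of $d$ linear forms each is of type $(N,d)$, and every convex function is of type $(1,m)$. Let $F$ be of type $(N,d)$. We fix a small absolute constant $c_0$, then a large absolute constant $C_0$, and set
\begin{equation}\label{eq:par}
\Lambda=C_0\log\frac{2mN}{\epsilon},\qquad
\chi=5\Lambda\min\{d,\sqrt m\},\qquad
\delta=\frac{c_0}{10\Lambda\sqrt\chi},\qquad
\eta=\frac{\delta}{5\sqrt m}.
\end{equation}

\subsection{The path-following strategy}

For $t>0$, $\theta\in\R^m$ and an invertible matrix $S$, define
\[
F_t=tF+\tfrac12\|\cdot\|^2,\qquad J_t(\theta,S)=\E\,F_t(\theta+SZ)-\log|\det S| .
\]
To a triple $(t,\theta,S)$ we attach the function $f(z)=F_t(\theta+Sz)$ and the local objective
\[
\Psi(v)=J_t\big(\theta+Sh,\,S(I+U)\big)=\E f\big(h+(I+U)Z\big)-\log\det(I+U)-\log|\det S|,
\]
where $v=(h,U)$ and $U\succ-I$. The function $\Psi$ is smooth and convex. Since $J_t$ depends on $S$ only through $SS^T$, and every positive definite matrix has the form $S(I+U)^2S^T$, we have $\inf\Psi=\inf J_t$.

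For an affine vector field $\xi$ on $\R^m$, put
\[
\cE[\xi]=\int\gamma(z)\,\ip{\xi(z)}{\nabla^2f(dz)\,\xi(z)},\qquad
H=\int\gamma(z)\,\nabla^2f(dz)=\E\big[f(Z)(ZZ^T-I)\big].
\]
Then $\cE^{1/2}$ is a seminorm. The gradient $G=\nabla\Psi(0)$ and the Hessian $\cH=\nabla^2\Psi(0)$ are given by
\begin{equation}\label{eq:GH}
G=\big(\E[f(Z)Z],\ H-I\big),\qquad \|v\|_{\cH}^2=\cE[h+Uz]+\|U\|_F^2 .
\end{equation}
The quadratic part of $F_t$ shows that
\begin{equation}\label{eq:quad}
H\succeq S^TS,\qquad \|v\|_{\cH}^2\ge\|Sh\|^2+\|U\|_F^2 .
\end{equation}
Algorithm~\ref{alg} alternates a small increase of $t$ with one inexact Newton step on $\Psi$.

\begin{algorithm}[H]
\caption{Gaussian path following for $\min F$}\label{alg}
\begin{algorithmic}[1]
\STATE {\bf Input}: a tolerance $\epsilon\in(0,1]$ and the parameters \eqref{eq:par}.
\STATE {\bf Initialization}: $t=\delta/(8m)$, $\theta=0$, $S=I$.
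\REPEAT
\STATE {\bf Step 1}. Set $t\leftarrow(1+\eta)t$.
\STATE {\bf Step 2}. At $(t,\theta,S)$, compute $\widehat G$ and a self-adjoint $\widehat\cH$ such that
\begin{equation}\label{eq:acc}
\|\widehat G-G\|+\|\widehat\cH-\cH\|\le\delta/(900\chi).
\end{equation}
\STATE {\bf Step 3}. Solve $\widehat\cH(h,U)=-\widehat G$, and set $(\theta,S)\leftarrow(\theta+Sh,\,S(I+U))$.
\UNTIL{$t\ge3m/\epsilon$.}
\STATE {\bf Output}: $\theta$.
\end{algorithmic}
\end{algorithm}

\subsection{Curvature estimates}

We call $(t,\theta,S)$ \emph{regular} if
\[
t\le 6m/\epsilon,\qquad \|\theta\|\le3\sqrt m,\qquad \tfrac12I\preceq H\preceq2I .
\]
At a regular triple, \eqref{eq:quad} gives $\|S\|\le\sqrt2$, and so \eqref{eq:norm} gives
\begin{equation}\label{eq:growth}
|f(z)|\le B(1+\|z\|)^2,\qquad B:=112m^2/\epsilon .
\end{equation}
This crude bound is needed only to discard Gaussian tails. By a \emph{unit quadratic} we mean a polynomial $Q(z)=\ip qz+\ip z{Wz}-\tr W$ with $W$ symmetric and $\|q\|^2+\|W\|_F^2\le1$.

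\begin{proposition}\label{prop:tail}
At a regular triple, let $\tau=\tr\nabla^2f$. Every unit quadratic $Q$ satisfies
\[
\int_{|Q|>\Lambda}(1+\|z\|^2)\,e^{|Q|/16}\,\gamma\,d\tau\le\zeta:=\frac{c_0}{(N+m)\chi}.
\]
\end{proposition}
\begin{proof}
Let $\rho_\pm=e^{\pm Q/8}\gamma$. This is a multiple of a Gaussian density with inverse covariance $I\mp W/4$ and with a mean of norm at most $1$. Its mass is at most $C\det(I\mp W/4)^{-1/2}e^{\mp\tr W/8}$, which is bounded by an absolute constant because $\|W\|_F\le1$. The Laplacian of $(1+\|z\|^2)\rho_\pm$ is bounded in absolute value by $C(1+\|z\|^2)(m+\|z\|^2)\rho_\pm$. Integrating by parts twice and using \eqref{eq:growth}, we get
\[
\int(1+\|z\|^2)\rho_\pm\,d\tau\le CBm^3 .
\]
On $\{|Q|>\Lambda\}$ we have $e^{|Q|/16}\gamma\le e^{-\Lambda/16}(\rho_++\rho_-)$. Hence the integral in the statement is at most $CBm^3e^{-\Lambda/16}$. Since $\chi\le5\Lambda\sqrt m$, this is at most $\zeta$ when $C_0$ is large.
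\end{proof}

The next proposition is the only place where the type of $F$ is used.

\begin{proposition}\label{prop:curv}
At a regular triple, every matrix $M\in\R^{m\times m}$ satisfies
\begin{equation}\label{eq:key}
\cE[Mz]\le\chi\|M\|_F^2 .
\end{equation}
Consequently, for every $v=(h,U)$,
\begin{equation}\label{eq:compare}
\|U\|_F\le\|v\|_{\cH},\quad \|h\|\le2\sqrt\chi\,\|v\|_{\cH},\quad \|v\|\le3\sqrt\chi\,\|v\|_{\cH},\quad \|(0,U)\|_{\cH}\le\sqrt{2\chi}\,\|U\|_F .
\end{equation}
\end{proposition}
\begin{proof}
We first prove \eqref{eq:key} with the constant $5\Lambda d$. The function $f$ is of type $(N+m,d)$, because the quadratic part of $F_t$ adds $m$ terms of rank one. Write $\nabla^2f=\sum_k\mu_k$, with subspaces $V_k$, and let $\Pi_k$ be the orthogonal projector onto $M^TV_k$. If $\mu\succeq0$ has range in $V_k$, then $M^T\mu M$ has range in $M^TV_k$, and hence
\[
\ip{Mz}{\mu Mz}\le\|\Pi_kz\|^2\tr(M^T\mu M).
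\]
The polynomial $Q_k=(\|\Pi_kz\|^2-\tr\Pi_k)/\sqrt d$ is a unit quadratic. Where $|Q_k|\le\Lambda$ we have $\|\Pi_kz\|^2\le2\Lambda d$. Elsewhere we use $\ip{Mz}{\mu Mz}\le\|M\|^2\|z\|^2\tr\mu$ and Proposition~\ref{prop:tail}. Summing over $k$ gives
\[
\cE[Mz]\le2\Lambda d\,\tr(M^THM)+(N+m)\zeta\|M\|^2\le5\Lambda d\,\|M\|_F^2 .
\]

Next we prove \eqref{eq:key} with the constant $5\Lambda\sqrt m$. Let $W=(M+M^T)/2$. Using $z_cz_e\gamma=\partial_c\partial_e\gamma+I_{ce}\gamma$, and summing over repeated indices, we obtain
\begin{align*}
\cE[Mz]&=\tr(M^THM)+M_{ac}M_{be}\int f\,\partial_a\partial_b\partial_c\partial_e\gamma\,dz\\
&=\tr(M^THM)+\int\big(\ip z{Wz}-\tr W\big)\,\gamma(z)\,\ip{W}{\nabla^2f(dz)} .
\end{align*}
In the second line we moved $\partial_a\partial_c$, rather than $\partial_a\partial_b$, back onto $f$. Write $\ip z{Wz}-\tr W=\|W\|_FQ$ with $Q$ a unit quadratic. For $\mu\succeq0$ we have $|\ip W\mu|\le\ip{|W|}\mu$, where $|W|=(W^2)^{1/2}$. So the set $\{|Q|\le\Lambda\}$ contributes at most
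\[
\Lambda\|W\|_F\ip{|W|}H\le2\Lambda\sqrt m\,\|W\|_F^2 .
\]
Its complement contributes at most $16\zeta\|W\|_F^2$ by Proposition~\ref{prop:tail}. Thus $\cE[Mz]\le(3+2\Lambda\sqrt m)\|M\|_F^2$, and \eqref{eq:key} is proved.

Finally,
\[
\tfrac12\|h\|^2\le\ip h{Hh}=\cE[h]\le2\cE[h+Uz]+2\chi\|U\|_F^2\le2\chi\|v\|_{\cH}^2 .
\]
This is the second inequality in \eqref{eq:compare}. The others follow from it, \eqref{eq:GH} and \eqref{eq:key}.
\end{proof}

By \eqref{eq:compare}, a step that is short in the Newton norm hardly changes the Gaussian density. This makes the Hessian stable.

\begin{proposition}\label{prop:stable}
At a regular triple, let $v=(h,U)$ satisfy $\|v\|_{\cH}\le10\delta$. Then:
\begin{itemize}[noitemsep,topsep=2pt]
\item[(1)] $0.99\,\cH\preceq\nabla^2\Psi(v)\preceq1.01\,\cH$;
\item[(2)] the matrix $H^+$ attached to $(t,\theta+Sh,S(I+U))$ satisfies $\|H^+-H\|\le1/10$.
\end{itemize}
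\end{proposition}
\begin{proof}
By \eqref{eq:compare}, $\|v\|\le3c_0/\Lambda$. Put $T=(I+U)^{-1}$, and let $\gamma_v$ be the density of $h+(I+U)Z$. Then
\[
\log(\gamma_v/\gamma)=\tfrac12\|z\|^2-\tfrac12\|T(z-h)\|^2+\log\det T .
\]
The quadratic and linear coefficients are $(I-T^2)/2$ and $T^2h$. The mean under $\gamma$ is
\[
\tfrac12\tr(I-T^2)+\log\det T-\tfrac12\|Th\|^2=O(\|v\|^2),
\]
since the terms linear in $U$ cancel. Hence $\log(\gamma_v/\gamma)=aQ+O(\|v\|^2)$ for a unit quadratic $Q$ and some $0\le a\le2\|v\|$. It follows that $|\gamma_v/\gamma-1|\le Cc_0$ where $|Q|\le\Lambda$, and $|\gamma_v/\gamma-1|\le Ce^{|Q|/16}$ everywhere. Let $\cE_v$ be defined like $\cE$, with $\gamma_v$ in place of $\gamma$. For every affine field $\xi(z)=q+Mz$, Proposition~\ref{prop:tail} yields
\begin{equation}\label{eq:ratio}
|\cE_v[\xi]-\cE[\xi]|\le Cc_0\,\cE[\xi]+C\zeta\,(\|q\|^2+\|M\|_F^2).
\end{equation}
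Since $H^+=(I+U)\big(\int\gamma_v\,d\nabla^2f\big)(I+U)$, part (2) follows by taking $\xi$ constant.

For part (1), let $v'=(h',U')$. Differentiating twice gives
\[
\ip{v'}{\nabla^2\Psi(v)v'}=\cE_v[\xi_0+\xi_1]+\|T^{1/2}U'T^{1/2}\|_F^2,
\]
where $\xi_0=h'+U'z$ and $\xi_1=-U'T(h+Uz)$, so that $\xi_0+\xi_1=h'+U'T(z-h)$. By Proposition~\ref{prop:curv},
\[
\cE[\xi_1]^{1/2}\le2\|U'\|_F\big(\sqrt2\,\|h\|+\sqrt\chi\,\|U\|_F\big)\le8c_0\|v'\|_{\cH}.
\]
When \eqref{eq:ratio} is applied to $\xi_0+\xi_1$, its last term is at most $C\zeta\|v'\|^2\le Cc_0\|v'\|_{\cH}^2$. Also $\|T^{1/2}U'T^{1/2}\|_F^2=(1+O(c_0))\|U'\|_F^2$. Therefore
\[
\ip{v'}{\nabla^2\Psi(v)v'}=\cE[\xi_0]+\|U'\|_F^2+O(c_0)\|v'\|_{\cH}^2=(1+O(c_0))\|v'\|_{\cH}^2,
\]
which proves (1) for small $c_0$.
\end{proof}

\subsection{Convergence of the strategy}

We first record what near-optimality for $J_t$ says about the mean.

\begin{proposition}\label{prop:gap}
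If $J_t(\theta,S)\le\inf J_t+1/4$, then $\|\theta\|\le3\sqrt m$ and $F(\theta)-F(\theta^*)\le3m/t$.
\end{proposition}
\begin{proof}
Let $y$ minimize $F_t$. From $F_t(y)\le F_t(\theta^*)$ and $F(y)\ge F(\theta^*)$ we get $\|y\|\le1$. By convexity and Jensen's inequality,
\[
\tfrac14\ge J_t(\theta,S)-J_t\big(\tfrac{\theta+y}2,\tfrac S2\big)\ge\tfrac12\big(F_t(\theta)-F_t(y)\big)-m\log2 .
\]
So $F_t(\theta)-F_t(y)\le2m$. Strong convexity of $F_t$ gives $\|\theta-y\|\le2\sqrt m$, which is the first claim. The second follows from $tF(\theta)\le F_t(\theta^*)+2m\le tF(\theta^*)+\frac12+2m$.
\end{proof}

\begin{theorem}\label{thm:general}
Let $F$ be a convex function of type $(N,d)$ that satisfies \eqref{eq:norm}. In Algorithm~\ref{alg}, Step 2 is always executed at a regular triple. The algorithm stops after
\[
O\Big(\sqrt{m\min\{d,\sqrt m\}}\ \log^{5/2}\frac{2mN}\epsilon\Big)
\]
Newton steps, and its output satisfies $F(\theta)\le\min F+\epsilon$.
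\end{theorem}
\begin{proof}
We show by induction that at the start of each iteration
\begin{equation}\label{eq:inv}
(t,\theta,S)\text{ is regular and }\|G\|_{\cH^{-1}}\le\delta .
\end{equation}
Initially $G=t\big(\E[F(Z)Z],\,\E[F(Z)(ZZ^T-I)]\big)$. Bessel's inequality for the Hermite polynomials gives $\|G\|^2\le2t^2\,\E F(Z)^2\le64m^2t^2=\delta^2$. Thus $\|H-I\|\le\delta$. Since $\cH\succeq I$ by \eqref{eq:quad}, the property \eqref{eq:inv} holds.

\emph{Step 1.} Assume \eqref{eq:inv}. By \eqref{eq:compare},
\[
\|H-I\|_F^2=\ip G{(0,H-I)}\le\delta\sqrt{2\chi}\,\|H-I\|_F,
\]
so $\|H-I\|\le1/10$. We mark the quantities after Step 1 by a prime. Since $F_{t'}=(1+\eta)F_t-\frac\eta2\|\cdot\|^2$, we have
\[
H\preceq H'\preceq(1+\eta)H,\qquad \cH'\succeq\cH,\qquad G'=(1+\eta)G+\eta\,(-S^T\theta,\ I-S^TS).
\]
Hence $\|H'-I\|\le1/5$, and the new triple is regular. By \eqref{eq:quad}, the $\cH^{-1}$-norm of $(-S^T\theta,\,I-S^TS)$ is at most $\|\theta\|+\|I-S^TS\|_F\le4\sqrt m$. Therefore
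\[
\|G'\|_{(\cH')^{-1}}\le(1+\eta)\delta+4\eta\sqrt m\le2\delta .
\]

\emph{Steps 2 and 3.} We now drop the primes. By \eqref{eq:acc} and \eqref{eq:compare},
\[
\|\widehat G-G\|_{\cH^{-1}}\le\delta/100,\qquad 0.99\,\cH\preceq\widehat\cH\preceq1.01\,\cH .
\]
So the step $v=-\widehat\cH^{-1}\widehat G$ satisfies $\|v\|_{\cH}\le3\delta$. With $\overline\cH=\int_0^1\nabla^2\Psi(sv)\,ds$ we have
\[
\nabla\Psi(v)=(G-\widehat G)+(\overline\cH-\widehat\cH)v,
\]
and Proposition~\ref{prop:stable}(1) gives $\|\nabla\Psi(v)\|_{\cH^{-1}}\le\delta/10$. The same proposition shows that
\[
\Psi(v+u)\ge\Psi(v)-\tfrac\delta{10}\|u\|_{\cH}+\tfrac14\|u\|_{\cH}^2\qquad\text{for }\|u\|_{\cH}\le5\delta .
\]
The right side exceeds $\Psi(v)$ on the boundary of this ball. By convexity, the infimum of $\Psi$ is attained inside the ball. Thus the updated pair $(\theta^+,S^+)$ satisfies
\begin{equation}\label{eq:small}
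J_t(\theta^+,S^+)-\inf J_t\le\delta^2/100 .
\end{equation}
Proposition~\ref{prop:gap} gives $\|\theta^+\|\le3\sqrt m$, and Proposition~\ref{prop:stable}(2) gives $\|H^+-I\|\le3/10$. So the updated triple is regular.

Suppose that $\|G^+\|_{(\cH^+)^{-1}}>\delta$, and take a step of $\cH^+$-length $\delta/2$ along the exact Newton direction at the updated triple. By Proposition~\ref{prop:stable}(1), this decreases $J_t$ by at least $\delta^2/2-\delta^2/4$, contrary to \eqref{eq:small}. Hence \eqref{eq:inv} is restored.

At termination, \eqref{eq:small} and Proposition~\ref{prop:gap} give the required accuracy. The number of iterations is $O\big(\eta^{-1}\log(24m^2/(\delta\epsilon))\big)=O(\sqrt{m\chi}\,\Lambda^2)$.
\end{proof}

\section{Implementation of the Newton steps}\label{sec:impl}

It remains to meet the criterion \eqref{eq:acc}. Integration by parts gives
\[
\cE[\xi]=\int f\sum_{a,b}\partial_a\partial_b(\xi_a\xi_b\gamma)\,dz .
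\]
By \eqref{eq:GH}, the entries of $G$ and $\cH$ are therefore explicit affine functions of the moments $\E[f(Z)Z^\beta]$ with $|\beta|\le4$, and the coefficients are bounded by $\poly(m)$. It suffices to estimate these $O(m^4)$ moments to additive accuracy $(m\Lambda)^{-C}$.

Plain averaging does this with a sample size polynomial in $1/\epsilon$. That dependence arises because $f$ may be very steep on a set of small Gaussian measure. The following property lets us sample such sets directly, using a mixture in the spirit of \cite{omc}.

\begin{definition}
A convex function $\phi$ is $(K,d)$-dominated if there are known subspaces $V_1,\dots,V_K$ of dimension at most $d$ with the following property. For each $\theta$ and each subgradient $\phi'(\theta)$, the remainder $\Delta(y)=\phi(\theta+y)-\phi(\theta)-\ip{\phi'(\theta)}y$ admits convex functions $\psi_1,\dots,\psi_K$ such that $\psi_k(y)$ depends only on the projection of $y$ onto $V_k$, and
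\[
0\le\psi_k\le\Delta\le K\max_{k'}\psi_{k'}\qquad(k=1,\dots,K).
\]
\end{definition}

A convex function of $d$ given linear forms is $(1,d)$-dominated. The algorithm uses only the subspaces, and never evaluates the functions $\psi_k$.

\begin{proposition}\label{prop:sample}
With probability at least $0.99$, the criterion \eqref{eq:acc} can be met in all iterations at the following cost per iteration.
\begin{itemize}[noitemsep,topsep=2pt]
\item[(1)] In general, one batch of $\poly(m,\Lambda,1/\epsilon)$ evaluations of $F$ suffices.
\item[(2)] Suppose that $F$ is an explicit convex quadratic plus $l\le N$ terms that are $(K,d)$-dominated. Then one subgradient and $\poly(m,K,\Lambda^d)$ values of each term suffice. The terms are processed independently, with $l\cdot\poly(m,K,\Lambda^d)$ further operations.
\end{itemize}
\end{proposition}
\begin{proof}
Use fresh samples in each iteration, and condition on \eqref{eq:acc} having held so far. The current triple is then regular by Theorem~\ref{thm:general}. In total only $\poly(m,\Lambda)$ moments are estimated. By Chebyshev's inequality and a union bound, it is enough to give unbiased estimators whose standard deviations obey the stated polynomial bounds. For (1), take $f(Z)Z^\beta$ and use \eqref{eq:growth}.

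For (2), write $f$ as an explicit convex quadratic plus $\sum_j\Delta_j$, where $\Delta_j$ is the remainder at $z=0$ of the $j$-th term of $f$. The moments of the quadratic are computed exactly. Convexity and Gaussian integration by parts give
\begin{equation}\label{eq:budget}
\sum_j\E\Delta_j(Z)\le\E f(Z)-f(0)\le\E\ip{\nabla f(Z)}Z=\tr H\le2m .
\end{equation}
By \eqref{eq:growth}, the subgradients of $f$ at $0$ have norm at most $5B$. Hence $\Delta_j(z)\le7B(1+\|z\|)^2$.

Fix $j$. In the variable $z$, the function $\psi_k$ depends only on $y=\Pi_kz$, where $\Pi_k$ projects onto $S^TV_k$. Let $\nu_k$ be the centered Gaussian density with covariance $I+(\Lambda^2-1)\Pi_k$. Then
\[
\gamma(z)/\nu_k(z)\le\Lambda^d\exp\big(-\tfrac12(1-\Lambda^{-2})\|y\|^2\big).
\]
By convexity, $\psi_k\ge\psi_k(y)$ on a half-space whose boundary passes through $y$. By the Mills ratio bound, this half-space has Gaussian measure at least $e^{-\|y\|^2/2}/(\sqrt{2\pi}(1+\|y\|))$. Hence
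\[
\psi_k(y)\,e^{-\|y\|^2/2}\le\sqrt{2\pi}\,(1+\|y\|)\,\E\Delta_j(Z).
\]
We use this when $\|y\|\le\Lambda$. When $\|y\|>\Lambda$, we use instead
\[
\psi_k(y)e^{-\|y\|^2/4}\le7B(1+\|y\|)^2e^{-\|y\|^2/4}\le1/l,
\]
which holds for large $C_0$. With $\nu=K^{-1}\sum_k\nu_k$, we conclude that for all $z$,
\[
\frac{\Delta_j\gamma}{\nu}\le K^2\max_k\frac{\psi_k\gamma}{\nu_k}\le CK^2\Lambda^{d+1}\big(\E\Delta_j(Z)+1/l\big).
\]
Now draw $z$ from $\nu$. Then $z^\beta\Delta_j(z)\gamma(z)/\nu(z)$ is an unbiased estimator of $\E[\Delta_j(Z)Z^\beta]$, and the second moment of $z^\beta$ is at most $C\Lambda^8$. By \eqref{eq:budget}, the sum of these estimators over $j$ has standard deviation at most $CK^2\Lambda^{d+5}m$.
\end{proof}

\section{A dual Newton method for the exclusive lasso model}\label{sec:excl}

Replacing $x_i$ by $\sqrt{2\lambda}\,w_ix_i$ and rescaling the columns of $A$, we may assume that
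\[
P(x)=\tfrac12\|Ax-b\|^2+\tfrac12\sum_j\|x_{g_j}\|_1^2 .
\]
We take a single proximal point step from the origin. For $\sigma\in(0,1]$, let
\[
P_\sigma=P+\tfrac\sigma2\|\cdot\|^2,\qquad R=\tfrac12\|\cdot\|_1^2+\tfrac\sigma2\|\cdot\|^2,\qquad \varphi=R^*,
\]
where $R$ and its conjugate $\varphi$ act on one group. Since $\|x_{g_j}\|\le\|x_{g_j}\|_1$, we have $P\le P_\sigma\le(1+\sigma)P$. By Fenchel duality, $\min P_\sigma=-\min D$, where
\begin{equation}\label{eq:dual}
D(\theta)=\tfrac12\|\theta\|^2-\ip b\theta+\sum_{j=1}^l\varphi(A_{g_j}^T\theta).
\end{equation}
The gradient $\nabla\varphi(u)$ is the proximal mapping of $\|\cdot\|_1^2/(2\sigma)$ at $u/\sigma$. It is piecewise linear and $(1/\sigma)$-Lipschitz, and both $\nabla\varphi(u)$ and $\varphi(u)$ can be computed by sorting \cite[Section~4.1]{lyst}.

\subsection{The structure of the generalized Jacobian}

The Jacobian in \cite[Section~4.2]{lyst} is a diagonal matrix minus a rank-one matrix, and the rank-one part ranges over exponentially many directions. The same Jacobian is, however, a nonnegative combination of only $p^2$ fixed rank-one matrices.

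\begin{proposition}\label{prop:type}
The function $D$ is of type $(np+m,1)$.
\end{proposition}
\begin{proof}
Consider an open region on which $x=\nabla\varphi(u)$ has a fixed support $E$ of size $k$ and fixed signs $s\in\{\pm1\}^E$. There $u_E=(\sigma I+ss^T)x_E$. So $\nabla^2\varphi(u)$ vanishes outside $E\times E$, and on $E\times E$ it equals
\[
\frac1\sigma\Big(I-\frac{ss^T}{\sigma+k}\Big)
=\frac1{\sigma+k}\Big(\sum_{i\in E}e_ie_i^T+\frac1\sigma\sum_{\substack{i,i'\in E\\ i<i'}}(s_ie_i-s_{i'}e_{i'})(s_ie_i-s_{i'}e_{i'})^T\Big),
\]
where $e_i$ are the coordinate vectors. These regions cover the space up to finitely many hyperplanes, and $\nabla\varphi$ is Lipschitz. Hence every mollification of $\varphi$ has a Hessian that is a combination of the matrices $e_ie_i^T$ and $(e_i\pm e_{i'})(e_i\pm e_{i'})^T$, with coefficient functions taking values in $[0,1/\sigma]$.

Compose with $A_{g_j}^T$ and take a weak-$*$ limit of the coefficient functions. This shows that the $j$-th term of \eqref{eq:dual} is of type $(|g_j|^2,1)$, with directions $a_i$ and $a_i\pm a_{i'}$. The term $\frac12\|\theta\|^2$ adds $m$ directions.
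\end{proof}

\begin{proposition}\label{prop:dom}
Each function $\theta\mapsto\varphi(A_{g_j}^T\theta)$ is $((2p+1)^2,1)$-dominated.
\end{proposition}
\begin{proof}
It suffices to treat $\varphi$ on $\R^p$. It is the infimal convolution of $\frac12\|\cdot\|_\infty^2$ and $\|\cdot\|^2/(2\sigma)$, so
\[
\varphi(u)=\min_{s\in\R}\Big\{\frac{s^2}2+\frac1{2\sigma}\sum_i\big[(u_i-s)_+^2+(-u_i-s)_+^2\big]\Big\}
=\min_{s\in\R}\sum_{k=0}^{2p}\kappa_k(\ell_k(u)-s).
\]
Here $\ell_0=0$, the other $\ell_k$ are the forms $\pm u_i$, and each $\kappa_k$ is convex and differentiable.

Let $s_0$ be optimal at $u$, and let $r_k\ge0$ be the first-order remainder of $\kappa_k$ at $\ell_k(u)-s_0$. The derivatives of the $\kappa_k$ at these points sum to zero. Hence the remainder of $\varphi$ at $u$ is
\[
\Delta(y)=\min_{s}\sum_k r_k(\ell_k(y)-s).
\]
For each pair $k,k'$, define
\[
\psi_{kk'}(y)=\inf_s\max\{r_k(\ell_k(y)-s),\ r_{k'}(\ell_{k'}(y)-s)\}.
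\]
This is a convex function of the single form $\ell_k-\ell_{k'}$, and $0\le\psi_{kk'}\le\Delta$. If $c>\max_{k,k'}\psi_{kk'}(y)$, the intervals $\{s:r_k(\ell_k(y)-s)\le c\}$ meet pairwise. They therefore have a common point, and so $\Delta(y)\le(2p+1)c$.
\end{proof}

\subsection{The complexity of the exclusive lasso model}

One ridge regression now removes all dependence on the data, and a second one converts the dual output into a primal solution.

\begin{theorem}\label{thm:main}
There is a randomized algorithm that, for any instance of \eqref{eq:model} and any $\epsilon\in(0,1]$, returns with probability at least $0.99$ a point $\widehat x$ with $P(\widehat x)\le(1+\epsilon)\min P$, using
\[
O\Big(\sqrt m\,\log^{5/2}\frac{2mn}\epsilon\Big)
\]
Newton steps. Each step makes one pass over the groups and solves one positive definite system of order $m(m+3)/2$. Within a pass, the groups are processed independently at a cost of $\poly(m,p,\log(2n/\epsilon))$ operations each. Only $\poly(m)$ numbers are kept between passes.
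\end{theorem}
\begin{proof}
We may assume that $b\ne0$. Put
\[
\cM=I+AA^T=LL^T,\qquad \omega=\ip b{\cM^{-1}b},\qquad \sigma=\frac\epsilon4,\qquad \alpha=\frac\epsilon{64p},\qquad P^*=\min P .
\]
The ridge problem $\min_x\frac12\|Ax-b\|^2+\frac12\|x\|^2$ has value $\omega/2$, so $P^*\ge\omega/2$.

\emph{Normalization.} From $\frac12\|\cdot\|^2\le R\le p\|\cdot\|^2$ we obtain
\[
\frac1{4p}\|\theta\|_{\cM}^2\le D(\theta)+\ip b\theta\le\frac12\|\theta\|_{\cM}^2 .
\]
In particular, $D(\theta)\le0$ implies $\|\theta\|_{\cM}\le4p\sqrt\omega$. It follows that
\[
F(y)=\frac{D(4p\sqrt\omega\,L^{-T}y)}{8p^2\omega}
\]
satisfies \eqref{eq:norm}. Run Algorithm~\ref{alg} on $F$ with tolerance $\sigma\alpha^2/(16p^2)$. Theorem~\ref{thm:general} and Propositions~\ref{prop:sample}--\ref{prop:dom} give the stated cost and, with probability at least $0.99$, a point $\theta$ with
\[
D(\theta)-\min D\le\sigma\alpha^2\omega/2 .
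\]
Since $\min D\le-\omega/2$, we have $D(\theta)\le0$, and so $\|\theta\|_{\cM}\le4p\sqrt\omega$.

\emph{Primal recovery.} Define
\[
x_{g_j}=\nabla\varphi(A_{g_j}^T\theta),\qquad e=\nabla D(\theta)=\theta-b+Ax,\qquad \widehat x=x-A^T\cM^{-1}e .
\]
The function $D$ is $(1/\sigma)$-smooth in the norm $\|\cdot\|_{\cM}$. Hence
\[
\|e\|_{\cM^{-1}}^2\le\tfrac2\sigma\big(D(\theta)-\min D\big)\le\alpha^2\omega .
\]
Let $\Gamma$ be the norm on $\R^m\times\R^n$ with $\Gamma(r,y)^2=\|r\|^2+2\sum_jR(y_{g_j})$. It is at most $\sqrt{2p}$ times the Euclidean norm, and $2P_\sigma(y)=\Gamma(b-Ay,y)^2$. Since $R$ is homogeneous of degree two,
\[
\ip{x_{g_j}}{A_{g_j}^T\theta}=2R(x_{g_j})=2\varphi(A_{g_j}^T\theta).
\]
Thus $\Gamma(\theta,x)^2=\ip\theta{b+e}$ and $D(\theta)=\frac12\Gamma(\theta,x)^2-\ip b\theta$. Combining these identities gives
\[
\tfrac12\Gamma(\theta,x)^2=-D(\theta)+\ip\theta e\le\min P_\sigma+4p\alpha\omega\le(1+\sigma+8p\alpha)P^* .
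\]
Finally,
\[
(b-A\widehat x,\ \widehat x)=(\theta,x)-(\cM^{-1}e,\ A^T\cM^{-1}e),
\]
and the last pair has Euclidean norm $\|e\|_{\cM^{-1}}\le\alpha\sqrt{2P^*}$. The triangle inequality for $\Gamma$ yields
\[
\sqrt{P(\widehat x)/P^*}\le\sqrt{1+\sigma+8p\alpha}+\sqrt{2p}\,\alpha\le1+\epsilon/4,
\]
so $P(\widehat x)\le(1+\epsilon)P^*$. Forming $\cM$, $e$ and $\widehat x$ takes three further passes.
\end{proof}

\begin{remark}
The number of steps does not depend on $\lambda$, and no warm start is used. All points of a grid of values of $\lambda$ can therefore be computed during the same $\widetilde O(\sqrt m)$ passes.

One may also replace $m$ by the number of singular values of the rescaled matrix $A$ that exceed $\epsilon$. Indeed, deleting the other singular values changes $\sqrt{2P(x)}$ by at most $\epsilon\|x\|\le\epsilon\sqrt{2P(x)}$. The part of $b$ outside the remaining range only adds a nonnegative constant to the objective. The relative error is then $O(\epsilon)$.
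\end{remark}

\section{Applications to other models}\label{sec:other}

A \emph{round} means a batch of evaluations at points chosen before any of its answers is known.

\begin{corollary}\label{cor:other}
Let $F$ be convex and satisfy \eqref{eq:norm}. With probability at least $0.99$, a point with $F(\theta)\le\min F+\epsilon$ can be found at the following cost.
\begin{itemize}[noitemsep,topsep=2pt]
\item[(1)] If $F(\theta)=\sum_{j=1}^lF_j(A_j^T\theta)$, with each $F_j$ convex on $\R^d$ and $d$ fixed, it takes $O(\sqrt m\log^{5/2}(2ml/\epsilon))$ rounds. Each round uses one subgradient and $\poly(m,\log(2l/\epsilon))$ values of each $F_j$.
\item[(2)] For arbitrary $F$, it takes $O(m^{3/4}\log^{5/2}(2m/\epsilon))$ rounds of $\poly(m/\epsilon)$ function values.
\end{itemize}
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:general} with the types $(l,d)$ and $(1,m)$, together with parts (2) and (1) of Proposition~\ref{prop:sample}, respectively.
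\end{proof}

After scaling, part (1) covers the duals of the proximal point subproblems of \cite{lyst} for a separable loss, such as the logistic loss, combined with the lasso, the elastic net, or the group lasso with bounded groups. It requires neither smoothness nor a barrier for the blocks. Part (2) applies to any convex regularizer. For Lipschitz functions in this oracle model, the earlier upper bounds known to us are $\widetilde O(m)$ \cite{vaidya} and $\widetilde O(m^{1/3}\epsilon^{-2/3})$ \cite{bjlls}. About $\sqrt m$ rounds are necessary at inverse polynomial accuracy \cite{bjlls}.

Hessians that are graph Laplacians also occur in combinatorial problems.

\begin{corollary}\label{cor:sfm}
A submodular function on $m$ elements with integer values in $[-M,M]$ can be minimized, with probability at least $0.99$, in $O(\sqrt m\log^{5/2}(2mM))$ rounds of $\poly(m,M)$ evaluations.
\end{corollary}
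\begin{proof}
Subtract the value of the empty set, and let $\phi$ be the Lov\'asz extension on $\R^m$ \cite{lovasz}. It is convex, it is linear on the cells cut out by the hyperplanes $\theta_i=\theta_k$, and its partial derivatives are bounded by $2M$. The jump of its gradient across such a hyperplane is normal to the hyperplane. Hence
\[
F(\theta)=\phi(\theta)+2M\sum_i\operatorname{dist}(\theta_i,[0,1])
\]
is of type $(m^2,1)$. Projection onto $[0,1]^m$ does not increase $F$, so $\min F$ is the minimum of the set function. After rescaling by factors $\poly(m,M)$, Theorem~\ref{thm:general} and Proposition~\ref{prop:sample}(1) give a point of the cube with error at most $1/2$. The value of $\phi$ there is an average of the values of the level sets of that point. By integrality, the best level set is optimal.
\end{proof}

For $M=\poly(m)$, this compares with the upper bounds $\widetilde O(m)$ and $\widetilde O(m^{1/3}M^{2/3})$ \cite{cgjs}, and with a lower bound of about $m^{1/3}$ rounds \cite{cck}.

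\section{Conclusion}

We have shown that $\widetilde O(\sqrt m)$ dual Newton steps solve every exclusive lasso regression problem to high accuracy, whatever the number and the sizes of the groups. The bound comes from a property of the Hessian that many other models share.

The result concerns the number of sequential steps of Algorithm~\ref{alg}. It does not bound the semismooth Newton iteration of \cite{lyst}, whose steps are far cheaper. We have not optimized the polynomial work per step, we report no experiments, and we do not prove that the exponent $1/2$ is optimal for \eqref{eq:model}.

\end{document}
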